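\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cor}{Cor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\topk}{\mathrm{top}_k}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1}}\quad}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Replication of the Largest Deviations of Covariance Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $k$ largest deviations, with their locations and signs, of an
estimate of an $m\times m$ covariance matrix from $n$ i.i.d.\ observations. The
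variables are marginally sub-Gaussian with nondegenerate products, and their
dependence is otherwise arbitrary. We construct a reweighted and slightly
randomized version of the sample covariance matrix, equivalent to it at the
scale $\sqrt{\log m/n}$, together with observable replicates of its deviations.
If $k\log m\le n/(\log n)^{25}$, the $k$ largest deviations and their
replicates have the same distribution, up to a total variation error smaller
than every power of $n$. Conversely, if $k\log m\gg n\log n$, $k\le\sqrt m$ and
$\log m=o(n)$, then for every equivalent estimate no procedure can replicate,
uniformly over populations, even the signed locations of the $k$ largest
deviations in one row. We obtain almost exact tests of linear covariance
structures. When the correlations between products stay away from $\pm1$, we
also obtain nonrandomized simultaneous intervals with asymptotically exact
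coverage and oracle width for $\log m\le n/(\log n)^{25}$.

\medskip\noindent\emph{AMS subject classifications:} Primary 62H15, 62G09;
secondary 62E17.

\noindent\emph{Keywords:} Covariance matrix, high dimensional analysis, maximal
deviation, randomization test, test for covariance structure.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from an $m$-dimensional
population with mean $\mu$ and covariance matrix $\Sigma=(\sigma_{ij})$, and let
$\hat\Sigma=(\hat\sigma_{ij})$ be the sample covariance matrix with divisor $n$.
When $m$ is large, simultaneous intervals, tests of structure and the selection
of nonzero covariances all depend on the most extreme of the deviations
$\hat\sigma_{ij}-\sigma_{ij}$. These cannot be observed, and their distribution
depends on the unknown population.

The classical approach is to find a limiting distribution. Jiang (2004) obtained
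one for data matrices with i.i.d.\ entries. For dependent variables, let
$\tau_{ij}$ be the variance of $(X_{1i}-\mu_i)(X_{1j}-\mu_j)$, let
$\hat\tau_{ij}$ be its sample version, and put
$M_n=\max_{i<j}|\hat\sigma_{ij}-\sigma_{ij}|/\sqrt{\hat\tau_{ij}}$.

\begin{theorem}[Xiao and Wu, 2011]\label{thm:xw}
Let the variables be standardized, and let $m\to\infty$. Suppose that the
$\tau_{ij}$ stay away from zero, and that the correlations between distinct
products $X_{1i}X_{1j}$ stay away from $\pm1$ and obey the weak dependence
condition (A3) or (A3$'$) of that paper. If $\E\exp(t|X_{1i}|^a)$ is uniformly
bounded for some $t>0$ and $0<a\le4$, and $\log m=o(n^{a/(4+2a)})$, then
\[
P\bigl(nM_n^2-4\log m+\log\log m+\log(8\pi)\le y\bigr)\to\exp(-e^{-y/2}),
\qquad y\in\R.
\]
\end{theorem}

Later work, stated for the maximum of $p$ sample means, has gone in two
directions. (i) \emph{Dependence.} Chernozhukov, Chetverikov and Kato (2013)
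replaced the Gumbel law by a Gaussian maximum. For bounded summands and arbitrary
correlations, the sharp error of this approximation is
$(\log p)^{3/2}/\sqrt n$ (Chernozhukov et al., 2026a). Su and Zhao (2026) reach
the range $\log p=o(n^{1/3})$ for self-normalized sums under third moments and a
correlation gap. A gap together with vanishing third moments gives the sharp
range $\log p=o(n^{1/2})$ (Chernozhukov et al., 2026b). (ii) \emph{Accuracy.}
Koike (2024) and Das (2026) obtain higher order bootstrap accuracy under spectral
and smoothness conditions; the latter reaches the coverage error
$\log^6(np)/n^2$. Jirak and Peer (2027) give expansions of every fixed order for
weakly dependent coordinates and polynomially large $p$.

These distributional results stop at or before $\log p\asymp\sqrt n$, although
covariances can be estimated uniformly well whenever $\log m=o(n)$. Inference,
however, does not need a limiting distribution. It is enough to have observable
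\emph{replicates} that are interchangeable with the true deviations. We therefore
ask how much of the deviation matrix can be replicated.

In this paper we show that the answer is its $n/\log m$ largest entries, up to
powers of $\log n$. Under marginal sub-Gaussianity and nondegeneracy, and after
an asymptotically negligible change of the estimate, that many entries can be
replicated jointly, with their locations, signs and values, to all orders in
total variation. No weak dependence, spectral or Cram\'er condition is needed.
For $\log m=o(n)$ and $k\le\sqrt m$, we show that no method can replicate
$k\gg n\log n/\log m$ entries, already within one row. The case $k=1$ extends
asymptotically exact simultaneous inference to almost the whole range of
consistent estimation.

The construction uses weights that preserve the mean, hardly change the
variance, and cancel all odd cumulants up to a high order. Sign changes then act
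as if the population were symmetric. Half-sample replication goes back to
McCarthy (1969), and its exactness under symmetry to Hartigan (1969); see Arlot,
Blanchard and Roquain (2010) for high dimensions, and Canay, Romano and Shaikh
(2017) for asymptotic symmetry. Nasari (2016) uses random weights to reduce
skewness. Vanishing odd power sums also occur in the composition methods of
Suzuki (1990) and Yoshida (1990). Two further ideas come from differential
privacy: the sequential analysis of a top-$k$ list with Gumbel noise (Durfee and
Rogers, 2019), and the tracing arguments behind our converse (Dwork et al., 2015;
Bafna and Ullman, 2017; Steinke and Ullman, 2017).

Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} checks their
conditions in examples. Section~\ref{sec:test} treats tests for covariance
structures. The proofs are in Section~\ref{sec:proof}, and they use three lemmas
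from Section~\ref{sec:aux}.

\section{Main results}\label{sec:main}

We allow the population to depend on $n$, and we treat linear contrasts as well
as single entries. Let $\I$ be a family of $p$ real $m\times m$ matrices
$\alpha$. For any matrix $U$ write $U_\alpha=\sum_{i,j}\alpha_{ij}U_{ij}$. The
main example is a prescribed set of entries, for instance all $(i,j)$ with $i<j$.
Define
\[
Y_l=(X_l-\mu)(X_l-\mu)^\top-\Sigma,\quad \tau_\alpha=\Var(Y_{1,\alpha}),\quad
\nu_i=\|X_{1i}-\mu_i\|_{\psi_2},\quad L=\log(2p),
\]
where $\|\zeta\|_{\psi_a}=\inf\{t>0:\E\exp(|\zeta/t|^a)\le2\}$. We use the
following conditions, with constants $K\ge1$ and $0<\gamma\le1$.
\begin{align*}
&(\mathbf{C1}).\quad \tau_\alpha>0\ \text{ and }\
 \textstyle\sum_{i,j}|\alpha_{ij}|\nu_i\nu_j\le K\sqrt{\tau_\alpha}<\infty
 \ \text{ for all }\alpha\in\I.\\
&(\mathbf{C2}).\quad |\Cor(Y_{1,\alpha},Y_{1,\alpha'})|\le1-\gamma
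 \ \text{ for all }\alpha\ne\alpha'\in\I.
\end{align*}
For entries of standardized variables, (C1) amounts to sub-Gaussian marginals
and condition (A1) of Xiao and Wu (2011), and (C2) is their (A2). Constants $C$
and $c$ depend only on $K$, and on $\gamma$ when (C2) is assumed.

Fix an integer $d\ge8$ with $d^{24}L\le n$. Put $r=d^{12}$, and let $G$ be the
largest power of two not exceeding $d$. Split the observations into \emph{cells}
of size $d$. The sample covariance matrices $U_1,U_2,\ldots$ of the cells, with
divisor $d-1$, are i.i.d.\ with mean $\Sigma$.

The first $J=\lfloor n/d^3\rfloor$ groups of $2d$ cells are used for
normalization. In each group compute
$\frac12\sum_{i=1}^d(U_{2i-1,\alpha}-U_{2i,\alpha})^2$. Let $\tilde\tau_\alpha$
be the median of these $J$ numbers, replaced by one if it is zero.

From the remaining cells form $N$ \emph{blocks} of $r+d$ cells, where $N$ is the
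largest possible multiple of $G$. By Lemma~\ref{lem:weights} there are real
weights with
\begin{equation}\label{eq:weights}
w_1=\cdots=w_r=1,\quad \sum_{i>r}w_i=0,\quad \sum_{i>r}w_i^2=\frac{2r}{d},\quad
\sum_{i=1}^{r+d}w_i^j=0\ \text{ for odd }3\le j\le d.
\end{equation}
Let $U_{t,i}$ belong to the $i$th cell of block $t$, and define the unbiased
estimate
\[
\tilde\Sigma=(\tilde\sigma_{ij})=\frac1N\sum_{t=1}^NZ_t,\qquad
Z_t=\frac1r\sum_{i=1}^{r+d}w_iU_{t,i}.
\]
Let $b$ range over $\{0,1\}^{\log_2G}$, with addition modulo two. Put
$\chi_b(t)=(-1)^{b\cdot g(t)}$, where $g(t)$ is the vector of binary digits of
$t\bmod G$, and set
\[
D_b=\frac1N\sum_{t=1}^N\chi_b(t)(Z_t-\Sigma).
\]
Thus $D_0=\tilde\Sigma-\Sigma$ is the true deviation. For $b\ne0$ the signs sum
to zero, so $D_b$ is observable.

Finally let $\J=\I\times\{+,-\}$, and for $u=(\alpha,\pm)\in\J$ put
\begin{equation}\label{eq:V}
V_{b,u}=\pm\frac{D_{b,\alpha}}{\sqrt{\tilde\tau_\alpha}}+h\,\xi_{b,u},
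\qquad h=\frac1{d\sqrt{nL}}.
\end{equation}
The $\xi_{b,u}$ are generated independently of each other and of the data, with
distribution function $\exp(-e^{-x})$. For an array $V=(V_u)_{u\in\J}$, let
$\topk(V)=((u_1,V_{u_1}),\ldots,(u_k,V_{u_k}))$ list its $k$ largest entries in
decreasing order, with their indices. Write $\Pi_b=\topk(V_b)$, and let $\tv$ be
the total variation distance between the laws of two random elements.

\begin{theorem}\label{thm:main}
Assume (C1), $d\ge8$, $1\le k\le2p$ and $d^{24}kL\le n$. Then for every $b'$,
\begin{equation}\label{eq:tv}
\tv\bigl((\Pi_b)_b,\,(\Pi_{b+b'})_b\bigr)\le\Delta_n:=n\,(C/d)^{d+1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:equiv}
\E\max_{\alpha\in\I}\frac{|\tilde\sigma_\alpha-\hat\sigma_\alpha|}
{\sqrt{\tau_\alpha}}+h\,\E\max_{b,u}|\xi_{b,u}|\le C\sqrt{\frac{L}{nd}}.
\end{equation}
\end{theorem}

For a family of entries with $k\log m\le n/(\log n)^{25}$ and large $n$, we may
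take $d=\lceil\log n\rceil$. Then $\Delta_n\le n^{C-\log\log n}$, and
\eqref{eq:equiv} is $o(\sqrt{\log m/n})$. If $kL\le n^{1-\epsilon}$, the choice
$d=\lfloor n^{\epsilon/24}\rfloor$ gives $\Delta_n\le\exp(-n^{\epsilon/24})$ for
large $n$. Since \eqref{eq:tv} holds in total variation, it calibrates every
statistic of the list.

\begin{corollary}\label{cor:rank}
Under the conditions of Theorem~\ref{thm:main}, let $f$ be any measurable real
function, let $1\le s<G$, and let $\hat q$ be the $s$th largest of $f(\Pi_b)$,
$b\ne0$. Then $P(f(\Pi_0)>\hat q)\le s/G+\Delta_n$. If the $G$ values $f(\Pi_b)$
are almost surely distinct, then also $P(f(\Pi_0)>\hat q)\ge s/G-\Delta_n$.
\end{corollary}

We next show that the restriction on $kL$ cannot be removed by another method.
Let $\mathcal P_m$ be the set of centered laws on $\{-1,1\}^m$ that satisfy (C1)
and (C2) for the entries $i<j$, with $K=2$ and $\gamma=1/2$. Consider any array
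of the form
\begin{equation}\label{eq:anyV}
V_{j,\pm}=\pm(\hat\sigma_{1j}-\sigma_{1j})/v_j+\eta_{j,\pm},\qquad 2\le j\le m,
\end{equation}
where $v_j$ and $\eta_{j,\pm}$ are functions of the data and of an independent
randomization.

\begin{theorem}\label{thm:converse}
Suppose $\log m=o(n)$, $k\le\sqrt m$ and $k\log m/(n\log n)\to\infty$. Suppose
that, with probability tending to one uniformly over $\mathcal P_m$, we have
$1/2\le v_j\le2$ and $|\eta_{j,\pm}|\le\frac1{16}\sqrt{\log m/n}$ for all $j$.
Let $A$ be the set of indices of the $k$ largest entries of \eqref{eq:anyV},
with ties broken in a fixed order. Then for every set $A'$ of $k$ signed indices
computed from the data and an independent randomization,
\[
\sup_{P\in\mathcal P_m}\tv(A,A')\to1.
\]
\end{theorem}

Theorem~\ref{thm:converse} applies to the sample covariance matrix itself. For
$d\to\infty$ it also applies to the array $V_0$ of the first row, by
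\eqref{eq:equiv} and \eqref{eq:pilot} below. That array does not depend on $k$,
so the two theorems locate a transition at $k\log m\approx n$ for one and the
same estimate.

For simultaneous intervals the noise in \eqref{eq:V} can be omitted if (C2)
holds.

\begin{theorem}\label{thm:ci}
Assume (C1), (C2), $d\ge8$ and $d^{24}L\le n$. Let $1\le s<G$, and let $\hat q$
be the $s$th largest of
$\tilde M_b=\max_\alpha|D_{b,\alpha}|/\sqrt{\tilde\tau_\alpha}$, $b\ne0$.
\begin{itemize}
\item[(i)] We have
\[
\Bigl|P\bigl(|\tilde\sigma_\alpha-\sigma_\alpha|\le\hat q\sqrt{\tilde\tau_\alpha}
\text{ for all }\alpha\in\I\bigr)-(1-s/G)\Bigr|\le\Delta_n+Cd^{12}\sqrt{L/n}.
\]
\item[(ii)] Suppose $d\to\infty$ and $s/G\to a\in(0,1)$, with $K$ and $\gamma$
fixed. Let $q^*$ be the $(1-a)$-quantile of
$\max_\alpha|\hat\sigma_\alpha-\sigma_\alpha|/\sqrt{\tau_\alpha}$. Then
$\hat q/q^*\to1$ and $\max_\alpha|\tilde\tau_\alpha/\tau_\alpha-1|\to0$ in
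probability.
\end{itemize}
\end{theorem}

Part (ii) compares our intervals with those of an oracle who uses $\hat\Sigma$
and knows the distribution of its maximum deviation. With
$d=\lceil\log n\rceil$, the error in (i) tends to zero for
$\log m\le n/(\log n)^{25}$. For sub-Gaussian variables Theorem~\ref{thm:xw}
requires $\log m=o(n^{1/4})$ and weak dependence.

\begin{remark}
Reweighting avoids a familiar obstruction. If $\sum_lw_lY_l$ had the second,
third and fourth cumulants of $\sum_lY_l$ for every population, then
$\sum_lw_l^2=n$ and $\sum_lw_l^2(w_l-1)^2=0$. This is incompatible with
$\sum_lw_l=0$, which is needed to eliminate $\Sigma$.
\end{remark}

\begin{remark}
The results describe what is possible in principle. The powers of $d$ are not
optimized, and the blocks are far too long for ordinary sample sizes. The matrix
$\tilde\Sigma$ need not be positive semidefinite. We do not claim that the
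replicates are independent, or that \eqref{eq:tv} holds for $\hat\Sigma$. The
converse is proved for the entries of one row, not for every family $\I$.
\end{remark}

\section{Examples}\label{sec:ex}

In this section $\I$ consists of the entries $i<j$.

\subsection{Linear processes}
Let $X_{1i}=\mu_i+\sum_tf_{it}\epsilon_t$, where $0<\sum_tf_{it}^2<\infty$ and
the $\epsilon_t$ are i.i.d., standardized and sub-Gaussian with
$\Var(\epsilon_0^2)>0$. The variance formula for quadratic forms gives, as in
Xiao and Wu (2011, Section 3.2),
\[
\tau_{ij}\ge\min\{1,\Var(\epsilon_0^2)/2\}\,\sigma_{ii}\sigma_{jj}.
\]
Also $\nu_i^2$ is at most a constant multiple of $\sigma_{ii}$. Hence (C1) holds
with $K$ depending only on the law of $\epsilon_0$, whatever the coefficients
are. In particular Theorem~\ref{thm:main} covers every Gaussian population with
positive variances, singular or not.

\subsection{Latent variable models}
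Suppose that $\nu_i\le K_0$, and that given a latent variable the coordinates are
independent with conditional variances at least $c_0>0$. Keeping only the second
order term of the conditional Hoeffding decomposition, we get
\[
\Var\Bigl(\sum_{i<j}\lambda_{ij}Y_{1,ij}\Bigr)\ge c_0^2\sum_{i<j}\lambda_{ij}^2.
\]
Since the $\tau_{ij}$ are bounded, (C1) and (C2) hold. This includes nonlinear
factor models, mixtures and models with bounded common volatility. Conditions
(A3) and (A3$'$) already fail for one Gaussian factor with equal loadings.

\section{Testing for covariance structures}\label{sec:test}

Consider a linear hypothesis $H_0:\sigma_\alpha=0$ for all $\alpha\in\I$, and
assume the conditions of Theorem~\ref{thm:main} for this family. Under $H_0$ we
have $D_{0,\alpha}=\tilde\sigma_\alpha$, so $\Pi_0$ is observable. By
Corollary~\ref{cor:rank}, the test that rejects when $f(\Pi_0)>\hat q$ has size
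at most $s/G+\Delta_n$. If there are no ties, its rejection probability is within
$\Delta_n$ of $s/G$ at every such null population. The statistic may be the
largest value, a sum of squares of the $k$ largest values, or a function of
their locations.

\subsection{Bandedness and stationarity}
For bandedness, let $\I$ consist of the entries with $j-i>B$, for any $B<m-1$. A
statistic that uses locations is the largest sum of listed values in one row; it
is aimed at a variable that is correlated with many distant ones. For
stationarity, take the contrasts
\[
\sigma_{i,i+l}-\frac1{m-l}\sum_{j=1}^{m-l}\sigma_{j,j+l},
\qquad 0\le l\le m-2,\quad 1\le i\le m-l.
\]
The unknown autocovariances are eliminated exactly. Their estimation error need
not be negligible, so no restriction on the memory of the process is required
beyond (C1).

\subsection{Locating the departures}
Fix $t_1\ge\cdots\ge t_k$, and let $f(\topk(V))=\max_{i\le k}(V_{u_i}-t_i)$. By
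Corollary~\ref{cor:rank}, with probability within $\Delta_n$ of $1-s/G$, fewer
than $i$ of the $V_{0,u}$ exceed $t_i+\hat q$, simultaneously for $i\le k$. Now
declare $\pm\sigma_\alpha>0$ whenever
\[
\pm\tilde\sigma_\alpha/\sqrt{\tilde\tau_\alpha}+h\xi_{0,(\alpha,\pm)}>t_i+\hat q.
\]
On that event fewer than $i$ declarations are false, even if $i$ is chosen after
seeing the data. This is joint error control in the sense of Blanchard, Neuvial
and Roquain (2020).

\section{Proof}\label{sec:proof}

We first treat sums of nearly symmetric vectors, and then apply the result to
covariances. For a probability vector $\pi$ on $\J$ we write
$\pi(y)=\sum_u\pi_uy_u$, and functions of vectors are taken coordinatewise. We
use $\|\zeta\|_q\le q\|\zeta\|_{\psi_1}$ for integers $q\ge1$, and
$\|\zeta\zeta'\|_{\psi_1}\le\|\zeta\|_{\psi_2}\|\zeta'\|_{\psi_2}$. For
independent centered vectors $\zeta_1,\ldots,\zeta_N$ in $\R^{\I}$, Bernstein's
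inequality (Vershynin, 2018, Chapter 2) gives
\begin{equation}\label{eq:bern}
\Bigl\|\sum_t\zeta_{t,\alpha}\Bigr\|_{\psi_1}^2\le C\sum_t\|\zeta_{t,\alpha}\|_{\psi_1}^2,
\qquad
\E\max_\alpha\Bigl|\sum_t\zeta_{t,\alpha}\Bigr|\le
C(\sqrt{NL}+L)\max_{t,\alpha}\|\zeta_{t,\alpha}\|_{\psi_1}.
\end{equation}

\subsection{Nearly symmetric sums: an intermediate step}

\begin{lemma}\label{lem:flip}
Let $d\ge1$, let $\J$ be any finite set, and let $k\le|\J|$. Let
$y_1,\ldots,y_N$ be independent vectors in $\R^{\J}$, independent of the Gumbel
variables, with $\|y_{t,u}\|_{\psi_1}\le\kappa$. Suppose that all joint moments
of each $y_t$ of odd order at most $d$ vanish. Put
$\Pi_b=\topk(\sum_t\chi_b(t)y_t+\xi_b)$. Then for every $b'$,
\[
\tv\bigl((\Pi_b)_b,(\Pi_{b+b'})_b\bigr)\le
11N\bigl\{10(d+1)^3\sqrt{kG}\,\kappa\bigr\}^{d+1}.
\]
\end{lemma}

The bound does not involve $|\J|$ or the dependence between coordinates.

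\begin{proof}
Put $q=d+1$ and $R=1/(q^3\sqrt{kG}\,\kappa)$. Since
$\chi_{b+b'}=\chi_b\chi_{b'}$, shifting $b$ by $b'$ has the same effect on the
law as replacing each $y_t$ by $\chi_{b'}(t)y_t$. We change these signs one at a
time, conditioning on the other summands. So fix vectors $x_b$ and signs
$\epsilon_b$, let $y$ be one of the $y_t$, and let $P_z$ be the law of
$(\topk(x_b+z\epsilon_by+\xi_b))_b$. It suffices to prove
\begin{equation}\label{eq:oneflip}
|P_1(F)-P_{-1}(F)|\le4e\,(10/R)^q\qquad\text{for all measurable }F.
\end{equation}

\step{Step 1: The likelihood ratio}
The variables $\exp(-x_{b,u}-\xi_{b,u})$ are independent exponential clocks with
rates $e^{x_{b,u}}$. Under $P_0$, list $b$ records which $k$ clocks of array $b$
ring first, and when. Reveal the lists one after another, in $kG$ steps. Suppose
step $i$ belongs to list $b$. Let $\pi_i$ be the probability vector proportional
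to $e^{x_{b,u}}$ on the clocks that have not yet rung. Let $u_i$ be the next
clock, and let $e_i$ be the waiting time multiplied by the total remaining rate.
Given the earlier steps, $u_i$ has law $\pi_i$ and $e_i$ is an independent
standard exponential variable.

The density of one step is the rate of the ringing clock times
$\exp(-\text{waiting time}\times\text{total remaining rate})$. Therefore, with
$y^{(i)}=\epsilon_by$, the likelihood ratio of $P_z$ to $P_0$ given $y$ is
\[
\Lambda(z)=\exp\sum_{i=1}^{kG}\Bigl\{z\,y^{(i)}_{u_i}
-e_i\,\pi_i\bigl(e^{zy^{(i)}}-1\bigr)\Bigr\}.
\]
From now on the lists have law $P_0$ and are independent of $y$. Then
$P_z(F)=\E[1_F\Lambda(z)]$.

\step{Step 2: Cancellation}
The function $\Lambda(z)=\sum_jc_jz^j$ is entire. Put $T(z)=\sum_{j\le d}c_jz^j$.
Each $c_j$ is a polynomial in $y$ and the $e_i$, with bounded coefficients that
depend on the lists. It is homogeneous of degree $j$ in $y$. Hence
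$\E[1_Fc_j]=0$ for odd $j\le d$, and $\E[1_FT(1)]=\E[1_FT(-1)]$.

For real $z$ we have $\E[\Lambda(z)\mid y]=1$. For fixed $y$ and small complex
$z$ we have the integrable bound $|\Lambda(z)|\le\exp(1+\sum_ie_i/2)$. By
Cauchy's formula, $\E[c_j\mid y]=0$ for $j\ge1$. So $T(\pm1)-\Lambda(\pm1)$ has
mean zero, and
\begin{equation}\label{eq:pos}
|P_1(F)-P_{-1}(F)|\le\E\{T(1)-\Lambda(1)\}_++\E\{T(-1)-\Lambda(-1)\}_+.
\end{equation}

\step{Step 3: The remainder}
Let $\varphi(t)=e^t-1-t$, and put
\[
S=\sum_i\bigl\{y^{(i)}_{u_i}-e_i\pi_i(y^{(i)})\bigr\},\qquad
W=1+R|S|+\sum_ie_i\,\pi_i\bigl(\varphi(R|y|)\bigr).
\]
By convexity of $\varphi$, the exponent of $\Lambda(z)$ has modulus at most
$|z|W/R$ when $|z|\le R$. Thus $|\Lambda(z)|\le e$ on $|z|\le R/W$, and
$|c_j|\le e\varrho^j$ with $\varrho=W/R$. If $\varrho\le1/2$, then
$|T(\pm1)-\Lambda(\pm1)|\le2e\varrho^q$. If $\varrho>1/2$, we use
$\Lambda(\pm1)\ge0$ and
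$|T(\pm1)|\le e\sum_{j\le d}2^{-j}(2\varrho)^j\le2e(2\varrho)^q$. So the right
side of \eqref{eq:pos} is at most $4e(2\|W\|_q/R)^q$.

It remains to show that $\|W\|_q\le5$. Conditioning on the lists and using
Minkowski's inequality, we see that each term of $S$ has $L^q$ norm at most
$q\kappa+q^2\kappa$. These terms are martingale differences for the filtration
generated by $y$ and the successive steps. Burkholder's (1988) inequality, which
gives $\|\sum_i\zeta_i\|_q\le(q-1)(\sum_i\|\zeta_i\|_q^2)^{1/2}$ for martingale
differences and $q\ge2$, yields $R\|S\|_q\le2$. Next,
$\varphi(t)\le t^2e^t/2$ for $t\ge0$, and $2qR\kappa\le1$. Hence
\[
\|\varphi(R|y_u|)\|_q\le\tfrac12R^2\|y_u\|_{4q}^2\,\|e^{R|y_u|}\|_{2q}
\le16q^2R^2\kappa^2.
\]
The last sum in $W$ therefore has $L^q$ norm at most
$kG\cdot q\cdot16q^2R^2\kappa^2=16/q^3\le2$. This proves \eqref{eq:oneflip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rank}}
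\label{sec:pfmain}

We may assume $\mu=0$. Since $\Delta_n\ge1$ when $d\le C$, we may also assume
that $d$ is large when proving a bound that contains $\Delta_n$.

\step{Step 1: Linearization}
Let $I_t$ be the set of $rd$ observations in the first $r$ cells of block $t$,
and let $n_1=Nrd$. At most $2n/d$ observations are used for normalization, and
at most $G(r+d)d\le2n/d$ are left over. Hence
\begin{equation}\label{eq:count}
(1-5/d)\,n\le n_1\le n,\qquad N\ge d^{10}L.
\end{equation}
By (C1), $\|Y_{l,\alpha}\|_{\psi_1}\le C\sqrt{\tau_\alpha}$. If bars denote
averages over one cell, then
\[
U-\Sigma=\bar Y+\frac{\bar Y}{d-1}
-\frac d{d-1}\Bigl(\bar X\bar X^\top-\frac\Sigma d\Bigr).
\]
Since $\|\bar X_i\|_{\psi_2}\le C\nu_i/\sqrt d$, we have
$\|U_\alpha-\sigma_\alpha-\bar Y_\alpha\|_{\psi_1}\le C\sqrt{\tau_\alpha}/d$ and
$\|U_\alpha-\sigma_\alpha\|_{\psi_1}\le C\sqrt{\tau_\alpha/d}$. By
\eqref{eq:weights} and \eqref{eq:bern},
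\begin{equation}\label{eq:block}
Z_{t,\alpha}-\sigma_\alpha=\frac1{rd}\sum_{l\in I_t}Y_{l,\alpha}+\rho_{t,\alpha},
\qquad \E\rho_{t,\alpha}=0,\qquad
\|\rho_{t,\alpha}\|_{\psi_1}\le\frac C{\sqrt d}\sqrt{\frac{\tau_\alpha}{rd}}.
\end{equation}
Define
$W_{b,\alpha}=(n_1\tau_\alpha)^{-1/2}\sum_t\chi_b(t)\sum_{l\in I_t}Y_{l,\alpha}$.
Then \eqref{eq:bern}--\eqref{eq:block} give, for every $b$,
\begin{equation}\label{eq:lin}
\E\max_\alpha\Bigl|\frac{D_{b,\alpha}}{\sqrt{\tau_\alpha}}
-\frac{W_{b,\alpha}}{\sqrt{n_1}}\Bigr|\le C\sqrt{\frac L{nd}}.
\end{equation}
With $I=\bigcup_tI_t$, and $\bar X$ now the mean of the whole sample,
\[
\hat\Sigma-\Sigma-\frac1{n_1}\sum_{l\in I}Y_l
=\Bigl(\frac1n-\frac1{n_1}\Bigr)\sum_{l\in I}Y_l+\frac1n\sum_{l\notin I}Y_l
-\bar X\bar X^\top.
\]
After normalization by $\sqrt{\tau_\alpha}$, the expected maxima of the three
terms are at most $Cd^{-1}\sqrt{L/n}$, $C\sqrt{L/(nd)}$ and $CL/n$. Together
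with \eqref{eq:lin} and $\E\max|\xi_{b,u}|\le C(L+\log d)$, this proves
\eqref{eq:equiv}.

\step{Step 2: Effect of estimated variances}
Each of the $J$ numbers defining $\tilde\tau_\alpha$ has mean
$d\Var(U_\alpha)=\tau_\alpha\{1+O(d^{-1/2})\}$ and variance at most
$C\tau_\alpha^2/d$. It is therefore within $C\tau_\alpha/\sqrt d$ of
$\tau_\alpha$ with probability at least $3/4$. For large $d$, Hoeffding's
inequality shows that the event
$\mathcal E=\{\max_\alpha|\tilde\tau_\alpha/\tau_\alpha-1|\le C/\sqrt d\}$
satisfies
\begin{equation}\label{eq:pilot}
P(\mathcal E^c)\le pe^{-J/8}\le\exp\{n/d^{24}-n/(16d^3)\}\le d^{-(d+1)}.
\end{equation}
We condition on the cells used for normalization, and assume that $\mathcal E$
occurs. The blocks are independent of those cells.

\step{Step 3: Symmetry}
A joint cumulant of order $j$ of $Z_t-\Sigma$ is $r^{-j}\sum_iw_i^j$ times the
corresponding cumulant of $U-\Sigma$. It vanishes for $j=1$ because
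$\E U=\Sigma$, and for odd $3\le j\le d$ by \eqref{eq:weights}. Every partition
of a set of odd size has a part of odd size. Hence all joint moments of
$Z_t-\Sigma$ of odd order at most $d$ vanish.

Let $h$ be any number with $h\ge d^{11}\sqrt k/n$. The value in \eqref{eq:V} is
allowed, because $d^{24}kL\le n$. Put
\begin{equation}\label{eq:y}
y_{t,(\alpha,\pm)}=\pm\frac{Z_{t,\alpha}-\sigma_\alpha}{Nh\sqrt{\tilde\tau_\alpha}},
\qquad \kappa=\frac{C}{Nh\sqrt{rd}}=\frac{Cd^{13/2}}{n_1h}.
\end{equation}
Then $V_b/h=\sum_t\chi_b(t)y_t+\xi_b$, and $\|y_{t,u}\|_{\psi_1}\le\kappa$ by
\eqref{eq:block}. Since $G\le d$, we have $(d+1)^3\sqrt{kG}\,\kappa\le C/d$.
Lemma~\ref{lem:flip} and \eqref{eq:pilot} prove \eqref{eq:tv} for every such $h$.

For the corollary, let $F_{b'}$ be the event that $f(\Pi_b)\ge f(\Pi_{b'})$ for
at most $s$ indices $b$, including $b'$. Then $F_0=\{f(\Pi_0)>\hat q\}$, and
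$|P(F_0)-P(F_{b'})|\le\Delta_n$. At most $s$ of these events occur, and exactly
$s$ occur if there are no ties. Averaging over $b'$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

We draw the population at random. We then construct a function of the selected
set that depends only on the population and separates $A$ from $A'$. Note that
$m\to\infty$. Put $\delta=\sqrt{\log m/n}$ and
$\beta=\lceil\sqrt{n\log m}\rceil$, so that $\log m\ll\beta\ll n$. Put
$N_0=n^3k$ and $t_0=3\sqrt{k\log N_0}$. We have $\log N_0\le5\log n$ if
$k\le n^2$, and $\log N_0\le3\log m$ otherwise. In both cases
\begin{equation}\label{eq:t0}
t_0=o(k\delta).
\end{equation}

\step{Step 1: A random population}
Let $\theta_2,\ldots,\theta_m$ be independent, with $(1+\theta_j)/2$ distributed
as $\mathrm{Beta}(\beta,\beta)$. Given these, let $B_{xj}$, $1\le x\le N_0$, be
independent signs with mean $\theta_j$. Let $P_B$ be the law of
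$\epsilon\,(1,B_{x2},\ldots,B_{xm})$, where $x$ is uniform and $\epsilon$ is an
independent fair sign. Under $P_B$ we have
$\sigma_{1j}=\bar B_j:=N_0^{-1}\sum_xB_{xj}$.

The beta law above is that of the median of $2\beta-1$ uniform variables. By
Hoeffding's inequality,
\begin{equation}\label{eq:theta}
\max_j|\theta_j|=O_P\bigl(\sqrt{\log m/\beta}\bigr)=o_P(1),\qquad
\max_j|\bar B_j-\theta_j|=o_P(\delta).
\end{equation}
The $P_B$-mean of a product of two or four distinct coordinates is an average
over $x$ of products of one to four distinct $B_{xj}$. By \eqref{eq:theta},
Hoeffding's inequality and a union bound, these means are uniformly $o_P(1)$.
Since $\nu_i^2=1/\log2$, it follows that $P_B\in\mathcal P_m$ with probability
tending to one.

Probabilities now refer jointly to $B$, the sample and the randomization. The
sampled labels $x$ are independent of $B$, and distinct with probability at least
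$1-1/n$. We condition on distinct labels and call them $1,\ldots,n$. Put
$\hat B_j=n^{-1}\sum_{x\le n}B_{xj}$. Then
$\max_j|\hat\sigma_{1j}-\hat B_j|\le|\bar X_1|=o_P(\delta)$.

\step{Step 2: A separating function}
For a set $F$ of $k$ signed indices, let
$s_j(F)=1\{(j,+)\in F\}-1\{(j,-)\in F\}$, and define
\[
g_F(x)=\sum_js_j(F)(B_{xj}-\bar B_j),\qquad
H_B(F)=\frac1n\sum_{x=1}^{N_0}g_F(x)\,1\{|g_F(x)|>t_0\}.
\]
Both $A$ and $A'$ are determined by the sample, the randomization and
$(\bar B_j)$. Given these, the columns of $B$ are independent. For $x>n$, the
conditional mean of $B_{xj}$ is $(N_0\bar B_j-n\hat B_j)/(N_0-n)$ by
exchangeability, and this is within $1/k$ of $\bar B_j$. For $F\in\{A,A'\}$,
Hoeffding's inequality gives
\[
P(|g_F(x)|>t_0)\le2\exp\{-(t_0-1)^2/(2k)\}\le2N_0^{-2},\qquad x>n.
\]
So with probability tending to one only sampled labels contribute to $H_B(F)$.
Removing the indicator from those $n$ terms changes $H_B(F)$ by at most $t_0$. By
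\eqref{eq:t0},
\begin{equation}\label{eq:H}
H_B(F)=\sum_js_j(F)(\hat B_j-\bar B_j)+o_P(k\delta),\qquad F\in\{A,A'\}.
\end{equation}

\step{Step 3: An observable set}
Given the sample and the randomization, $A'$ is fixed. The $\theta_j$ are then
independent, with mean $n\hat B_j/(n+2\beta)$ and variance at most $1/n$. Also
$\max_j|\hat B_j|=O_P(\sqrt{\log m/\beta})$. Therefore
\[
\Bigl|\sum_js_j(A')(\hat B_j-\theta_j)\Bigr|
\le\frac{2\beta k}n\max_j|\hat B_j|+O_P\bigl(\sqrt{k/n}\bigr)=o_P(k\delta).
\]
By \eqref{eq:theta} and \eqref{eq:H}, $H_B(A')=o_P(k\delta)$.

\step{Step 4: The true set}
Given $(\theta_j)$, the $\hat B_j$ are independent. Since $1\ll\log m\ll n$, the
moderate deviation principle for binomial variables gives, uniformly over
$\theta_j=o(1)$,
\[
P(\hat B_j-\theta_j\ge\delta/2\mid\theta_j)=m^{-1/8+o(1)}.
\]
With probability tending to one, at least $\sqrt m\ge k$ columns satisfy this
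inequality. Each has $V_{j,+}\ge\{3/16-o_P(1)\}\delta$, and so does every entry
indexed by $A$. By \eqref{eq:anyV}, every $(j,\pm)\in A$ then satisfies
$\pm(\hat\sigma_{1j}-\sigma_{1j})\ge\{1/16-o_P(1)\}\delta$, with a common
remainder. Hence $H_B(A)\ge\{1/16-o_P(1)\}k\delta$ by \eqref{eq:H}.

Thus $P_B(H_B(A)>k\delta/32)-P_B(H_B(A')>k\delta/32)$ tends to one in mean over
$B$. Since $P_B\in\mathcal P_m$ with probability tending to one, the theorem
follows. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

\step{Step 1: Coverage}
We may assume that $d$ is large. For the proof only, introduce the noise in
\eqref{eq:V} with $h=d^{11}/n$, and put $T_b=\max_uV_{b,u}$. By Step 3 of
Section~\ref{sec:pfmain}, Corollary~\ref{cor:rank} applies with $k=1$. The
intervals fail exactly when $\tilde M_b\ge\tilde M_0$ for fewer than $s$ indices
$b\ne0$. Since $G\le d$, it suffices to show on $\mathcal E$, for each $b\ne0$,
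that
\begin{equation}\label{eq:agree}
P\bigl(1\{\tilde M_b\ge\tilde M_0\}\ne1\{T_b\ge T_0\}\bigr)\le Ch\sqrt{nL}.
\end{equation}

Let $y_t$ and $\kappa$ be as in \eqref{eq:y}, and consider the vector
$S=\sum_t(y_t,\chi_b(t)y_t)$ with $4p$ coordinates. Given $S$, its maximizer
after adding the Gumbel variables has law $\pi$, where $\pi_u\propto e^{S_u}$.
The indicators in \eqref{eq:agree} agree if this index is also the unique
maximizer of $S$. If $S$ has no unique maximizer, then $\max_u\pi_u\le1/2$. In
either case the conditional probability of disagreement is at most
$2(1-\max_u\pi_u)\le2(1-\sum_u\pi_u^2)$.

By (C2) and \eqref{eq:block}, we have $\|y_{t,u}\|_2\ge c\kappa$ and
$\|y_{t,u}-y_{t,u'}\|_2\ge c\kappa$ for $u\ne u'$. Group the terms of $S$ into
$N/G$ runs of $G$ consecutive blocks. The two halves of the sum over a run are
uncorrelated, because $\chi_b$ sums to zero there. So any two of its coordinates
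are at $L^2$ distance at least $c\sqrt G\kappa$. Their $\psi_1$ norms are at most
$C\sqrt G\kappa\le Cd^{-4}\le1/4$. By \eqref{eq:count} and Lemma~\ref{lem:gap},
\[
\E\Bigl(1-\sum_u\pi_u^2\Bigr)\le\frac{C\sqrt L}{\sqrt N\kappa}\le Ch\sqrt{nL}.
\]
This proves \eqref{eq:agree}, and hence (i).

\step{Step 2: Width}
The claim on $\tilde\tau_\alpha$ follows from \eqref{eq:pilot}. By
\eqref{eq:lin} and \eqref{eq:pilot},
$\sqrt n\,\tilde M_b=\|W_b\|_\infty+o_P(\sqrt L)$, where the remainder tends to
zero in probability uniformly in $b$ after division by $\sqrt L$. By
\eqref{eq:equiv}, the same expansion with $b=0$ holds for $\sqrt n$ times the
statistic defining $q^*$. Let $\mathcal Z$ be a centered Gaussian vector with the
covariance of $W_0$, and let $\omega=\E\|\mathcal Z\|_\infty$. It suffices to
consider subsequences along which $p\to\infty$ or $p$ is constant.

Suppose $p\to\infty$. Sudakov's inequality and (C2) give $\omega\ge c\sqrt L$.
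Since $L/n\to0$, Lemma~\ref{lem:first} gives $\E|\|W_b\|_\infty/\omega-1|\to0$
uniformly in $b$. Hence the fraction of indices $b$ with
$|\sqrt n\,\tilde M_b/\omega-1|>\epsilon$ tends to zero in probability, for every
$\epsilon>0$. So $\sqrt n\,\hat q/\omega\to1$ in probability, and
$\sqrt n\,q^*/\omega\to1$.

Suppose $p$ is constant. We may assume that the covariance of $\mathcal Z$
converges. The limiting distribution function $\Phi_*$ of $\|\mathcal Z\|_\infty$
is continuous and strictly increasing on $[0,\infty)$. For $b\ne b'$, the vectors
$W_b$ and $W_{b'}$ are uncorrelated. By the central limit theorem they are
asymptotically independent and Gaussian, uniformly in $b\neq b'$. As
$G\to\infty$, the empirical distribution function of the $\sqrt n\,\tilde M_b$
converges pointwise in $L^2$ to $\Phi_*$. Thus $\sqrt n\,\hat q$ and
$\sqrt n\,q^*$ both tend to $\Phi_*^{-1}(1-a)$. \qed

\section{Some auxiliary results}\label{sec:aux}

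\subsection{Weights that cancel odd cumulants}

\begin{lemma}\label{lem:weights}
For integers $d\ge3$ and $r\ge1$ there are real numbers $a_1,\ldots,a_d$ with
\[
\sum_ia_i=0,\qquad\sum_ia_i^2=2d^3r^{2/3},\qquad
\sum_ia_i^j=-r\ \text{ for odd }3\le j\le d.
\]
\end{lemma}

Taking $r=d^{12}$ and $w_{r+i}=a_i$ gives \eqref{eq:weights}.

\begin{proof}
Let $T$ be the Chebyshev polynomial of degree $d$, and put $A=2dr^{1/3}$. Define
\[
E(z)=\exp\Bigl\{r\sum_{j=3,5,\ldots}\frac{(z/A)^j}j\Bigr\}=\sum_{l\ge0}e_lz^l,
\]
so that $e_0=1$ and $e_l\ge0$. Let $Q$ be the polynomial part of $T(x)E(1/x)$.
Then $Q=\sum_le_l\mathcal D^lT$, where $\mathcal Df(x)=\{f(x)-f(0)\}/x$.

Let $\|\cdot\|$ be the supremum norm on $[-1,1]$. For polynomials of degree at
most $d$, Bernstein's inequality states that $|f'(x)|\le d\|f\|/\sqrt{1-x^2}$.
Integration gives $\|\mathcal Df\|\le(\pi d/2)\|f\|$. Therefore
\[
\|Q-T\|\le E(\pi d/2)-1\le\exp\Bigl\{\sum_{j=3,5,\ldots}\frac{(\pi/4)^j}j\Bigr\}-1
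\le e^{0.43}-1<1.
\]
So $Q$ alternates in sign at the $d+1$ extremal points of $T$, and has $d$ real
roots $x_1,\ldots,x_d$.

Let $t_1,\ldots,t_d$ be the roots of $T$. Their odd power sums vanish, and
$\sum_it_i^2=d/2$. By the definition of $Q$,
\[
\prod_i(1-x_iz)=E(z)\prod_i(1-t_iz)+O(z^{d+1}).
\]
Take logarithms and compare coefficients. We find $\sum_ix_i=0$,
$\sum_ix_i^2=d/2$, and $\sum_ix_i^j=-r/A^j$ for odd $3\le j\le d$. Set
$a_i=Ax_i$.
\end{proof}

\subsection{Near ties under a correlation gap}

For $x\in\R^{\J}$ let $\pi^x_u=e^{x_u}/\sum_{u'}e^{x_{u'}}$, and put
$\Gamma(x)=1-\sum_u(\pi^x_u)^2$. In the next two lemmas $\J$ is any finite set
with $|\J|\ge2$. The first lemma is a discrete form of the Gaussian integration
by parts formula for Gibbs measures (Chatterjee, 2014). Chernozhukov et al.\
(2026b) make a related use of the correlation gap.

\begin{lemma}\label{lem:gap}
Let $y_1,\ldots,y_N$ be independent centered vectors in $\R^{\J}$, with
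$\log|\J|\le N$. Suppose $\|y_{t,u}\|_{\psi_1}\le\kappa\le1/4$ and
$\|y_{t,u}-y_{t,u'}\|_2\ge c_0\kappa$ for $u\ne u'$. Then $S=\sum_ty_t$ satisfies
$\E\Gamma(S)\le C_0c_0^{-4}\kappa^{-1}\sqrt{\log|\J|/N}$, where $C_0$ is an
absolute constant.
\end{lemma}

\begin{proof}
Fix $t$, put $y=y_t$, and condition on $x=S-y$. Write $\pi=\pi^x$ and
$B=\pi(e^y)$. Since $1/B\le\pi(e^{-y})$, each of $e^{\pm y_u}$, $B$ and $1/B$ has
$L^4$ norm at most $2^{1/4}$. Put $\zeta=y_u-y_{u'}$ and
$\Theta=e^{(y_u+y_{u'})/2}/B$. Then
\[
\pi^{x+y}(y)-\pi(y)
=\frac1{2B}\sum_{u\ne u'}\pi_u\pi_{u'}(e^{y_u}-e^{y_{u'}})(y_u-y_{u'})
\ge\frac12\sum_{u\ne u'}\pi_u\pi_{u'}\,\zeta^2\Theta.
\]
H\"older's inequality gives $\E(\zeta^2/\Theta)\le\sqrt2\,(8\kappa)^2$. So, by the
Cauchy--Schwarz inequality,
$\E(\zeta^2\Theta)\ge(\E\zeta^2)^2/\E(\zeta^2/\Theta)\ge c_0^4\kappa^2/91$.
H\"older's inequality also gives
\[
\E\Gamma(x+y)=\sum_{u\ne u'}\pi_u\pi_{u'}\E\bigl(e^{y_u+y_{u'}}B^{-2}\bigr)
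\le2\Gamma(x).
\]
Since $\E\pi(y)=0$, removing the conditioning yields
$\E\pi^S(y_t)\ge c_0^4\kappa^2\,\E\Gamma(S)/364$. Sum over $t$, and use
$\E\pi^S(S)\le\E\max_uS_u$ together with \eqref{eq:bern}.
\end{proof}

\subsection{First order behavior of a maximum}

The last lemma is a standard application of Lindeberg's method (Chatterjee,
2005). We include the proof because only marginal tail bounds are available.

\begin{lemma}\label{lem:first}
Let $\zeta_1,\ldots,\zeta_n$ be independent centered vectors in $\R^{\J}$ with
$\|\zeta_{l,u}\|_{\psi_1}\le K$, and let $L=\log|\J|\le n$. Put
$S=n^{-1/2}\sum_l\zeta_l$, and let $\mathcal Z$ be centered Gaussian with the
covariance of $S$. Then
$\E|\max_uS_u-\E\max_u\mathcal Z_u|\le C(1+L^{2/3}n^{-1/6})$.
\end{lemma}

\begin{proof}
Let $F(x)=\log\sum_ue^{x_u}$, so that $0\le F(x)-\max_ux_u\le L$. Let
$\theta=c(L/n)^{1/3}$ with $c$ small, and let $y$ be $\theta\zeta_l$ or its
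Gaussian counterpart. The third derivative of $t\mapsto F(x+ty)$ is the third
central moment of $y$ under $\pi^{x+ty}$. On $[0,1]$ it is bounded by
$8\pi^x(|y|^3e^{|y|})\pi^x(e^{|y|})$, whose mean is at most $C\theta^3$ for every
$x$. Replacing the summands one at a time gives
$|\E F(\theta\sqrt nS)-\E F(\theta\sqrt n\mathcal Z)|\le Cn\theta^3$. Also
$|F(x+y)-F(x)|\le\pi^x(e^{|y|}-1)$, so the Efron--Stein inequality gives
$\Var F(\theta\sqrt nS)\le Cn\theta^2$. The required expectation is thus at most
$C(L+n\theta^3+\theta\sqrt n)/(\theta\sqrt n)$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on
resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.}
\textbf{38}, 51--82.

Bafna, M. and Ullman, J. (2017). The price of selection in differential privacy.
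\emph{Proc. COLT}.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on
false positives using reference families. \emph{Ann. Statist.} \textbf{48},
1281--1303.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic
integrals. \emph{Ast\'erisque} \textbf{157--158}, 75--94.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under
an approximate symmetry assumption. \emph{Econometrica} \textbf{85}, 1013--1030.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations
and multiplier bootstrap for maxima of sums of high-dimensional random vectors.
\emph{Ann. Statist.} \textbf{41}, 2786--2819.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026a). Sharp
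high-dimensional Gaussian approximations over rectangles without covariance
restrictions. arXiv:2611.21474.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026b).
High-dimensional Gaussian approximation over rectangles under a pairwise
correlation gap. arXiv:2612.39623.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for
componentwise self-normalized sums. arXiv:2612.33613.

Durfee, D. and Rogers, R. (2019). Practical differentially private top-$k$
selection with pay-what-you-get composition. \emph{Proc. NeurIPS}.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust
traceability from trace amounts. \emph{Proc. FOCS}.

Hartigan, J. A. (1969). Using subsample values as typical values. \emph{J. Amer.
Statist. Assoc.} \textbf{64}, 1303--1317.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample
correlation matrices. \emph{Ann. Appl. Probab.} \textbf{14}, 865--880.

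Jirak, M. and Peer, D. (2027). Edgeworth expansions for high-dimensional maxima:
higher-order inference from pooled moments. arXiv:2612.50355.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion.
arXiv:2404.05006.

McCarthy, P. J. (1969). Pseudo-replication: half samples. \emph{Rev. Int.
Statist. Inst.} \textbf{37}, 239--264.

Nasari, M. M. (2016). Pivotal quantities with arbitrary small skewness.
arXiv:1605.05985.

Steinke, T. and Ullman, J. (2017). Tight lower bounds for differentially private
selection. \emph{Proc. FOCS}.

Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central
limit theorems. arXiv:2611.31060.

Suzuki, M. (1990). Fractal decomposition of exponential operators with
applications to many-body theories and Monte Carlo simulations. \emph{Phys.
Lett. A} \textbf{146}, 319--323.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
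Press.

Xiao, H. and Wu, W. B. (2011). Simultaneous inference of covariances.
arXiv:1109.0524.

Yoshida, H. (1990). Construction of higher order symplectic integrators.
\emph{Phys. Lett. A} \textbf{150}, 262--268.
\par}

\end{document}
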